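# Average cost under the Regular Ultra Passum law: Sharp bounds for non-homothetic production functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Regular Ultra Passum (RUP) law and the S-shape axiom give U-shaped average cost when the production function is homothetic, but not in general. We determine how large the failure can be. Under the RUP law and convex input isoquants, average cost at any output is at most $e^{1/e}\approx1.445$ times the larger of its values at any lower and any higher output. Moreover, the RUP law itself holds along the cost-minimizing expansion path up to this factor in cost. For the S-shape axiom the corresponding factor is $2$. Both constants are best possible for every number of inputs $d\ge2$. The first follows from an inequality that exactly characterizes the triples of points that can lie on a cost curve. In contrast, the axioms do not restrict where average cost is minimized: every nonempty compact set of positive outputs is the set of efficient scales of a two-input technology that satisfies all of them.

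## 1 Introduction

If returns to scale first increase and then decrease, is average cost U-shaped? The answer matters whenever an estimated most productive scale size is used to advise a firm to expand. Returns to scale are measured at a fixed input mix, whereas an expanding firm may change its mix.

The usual way to connect the two is to assume homotheticity. Expansion paths are then rays, and the cost curve inherits the shape of the production function (Frisch, 1965; Førsund, 1975). Olesen and Ruggiero (2014) impose the RUP law in this setting. Yagi, Chen, Johnson and Morita (2019) drop homotheticity, keep convex isoquants and an S-shape along each ray, and find that most productive scale size in Japan's cardboard industry varies with the capital-to-labor ratio. However, their Theorem 1, which carries the S-shape from rays to expansion paths, assumes homotheticity. We ask how much of that theorem survives in the non-homothetic model they estimate.

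We show that it survives up to a constant factor in cost, which depends on neither the prices nor the number of inputs. For S-shaped technologies the best factor is $2$. For technologies with convex isoquants that obey the RUP law, in the form given by Førsund and Hjalmarsson (2004) and adopted by Yagi et al., it is $e^{1/e}$. If in addition the elasticity of scale never exceeds $E$, we find the largest possible hump in average cost as a function of $E$. For $E=2$ it is $4/3$.

The closest earlier work is Hanoch (1975a). He showed that the shape of average cost depends on how the elasticity of scale changes along the expansion path, so that the RUP law alone does not guarantee a U-shape. We know of no earlier bound on the size of the discrepancy. Cesaroni, Kerstens and Van de Woestyne (2019) study ray average cost for convex technologies, which the technologies here need not be. Statistical work since Yagi et al. has treated univariate S-shaped regression (Feng et al., 2022) and quasiconcave regression (Mukherjee et al., 2024), rather than the cost curves implied by the two axioms together.

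Our main step is a projective change of variables that turns the RUP law into supermodularity of a function of intervals. The resulting problem is a relative of the universal chord theorem (Lévy, 1934), and we adapt Lévy's counterexample to show that convex isoquants are needed. For the S-shape axiom we use a taut string, as in Davies and Kovac (2001). Approximation statements of the kind we prove go back, for convex functions, to Hyers and Ulam (1952) and Baron, Matkowski and Nikodem (1994).

Section 2 sets out the axioms. Section 3 states the results, Section 4 gives two consequences for fitted cost curves, and Section 5 concludes. The proofs are in the appendices.

## 2 Model framework

Inequalities between vectors are componentwise. The following assumption is in force throughout.

**Assumption 1.** The production function $g:\mathbb R_+^d\to\mathbb R_+$ is continuous and nondecreasing, $g(\mathbf 0)=0$, and $g>0$ on $(0,\infty)^d$.

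**Definition 1.** The function $g$ is *input-convex* if every set $\{\mathbf x:g(\mathbf x)\ge y\}$ is convex.

For smooth positive $g$, the elasticity of scale is $\varepsilon(\mathbf x)=\mathbf x\cdot\nabla g(\mathbf x)/g(\mathbf x)$. Since
$$\log\frac{g(\lambda\mathbf x)}{g(\mathbf x)}=\int_1^\lambda\varepsilon(\mu\mathbf x)\,\frac{d\mu}{\mu},$$
the requirement that $\varepsilon$ be nonincreasing in every input can be stated without derivatives.

**Definition 2.** The function $g$ obeys the *RUP law* if
$$g(\lambda\mathbf x)\,g(\mathbf x')\ge g(\mathbf x)\,g(\lambda\mathbf x')\qquad\text{for all }\mathbf x\le\mathbf x'\text{ and }\lambda\ge1.\tag{1}$$

For $d=1$, this says that $\log g$ is concave in $\log x$.

**Definition 3.** A continuous nondecreasing function on $\mathbb R_+$ is *S-shaped* if, for some $m\in[0,\infty]$, it is convex to the left of $m$ and concave to the right of $m$. The function $g$ is S-shaped if $r\mapsto g(r\mathbf z)$ is S-shaped for every $\mathbf z\in\mathbb R^d_+$.

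These definitions are weaker than those of Yagi et al., so our upper bounds apply to their model. For sharpness we use the strict versions.

**Definition 4.** The function $g$ is *regular* if it is input-convex and Lipschitz, and is smooth with positive partial derivatives on $\mathbb R_+^d\setminus\{\mathbf 0\}$. A regular function

1. obeys the *strict RUP law* if $\partial\varepsilon/\partial x_k<0$ for every $k$, and $\varepsilon$ passes from above one to below one on every ray;
2. is *strictly S-shaped* if its second derivative along each ray is positive before a single inflection point and negative after it.

Fix input prices $\mathbf w\in(0,\infty)^d$. Output along the cost-minimizing expansion path, as a function of the budget $c$, is
$$V(c)=\max\{g(\mathbf x):\mathbf w\cdot\mathbf x\le c\}.$$
This function is continuous and nondecreasing, and vanishes only at $0$. For an attainable output $y>0$, cost and average cost are
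$$C(y)=\min\{c:V(c)\ge y\},\qquad AC(y)=C(y)/y.$$
Note that $V(C(y))=y$.

**Definition 5.** An *efficient scale* is an output that minimizes $AC$. The *hump ratio* is
$$H(g,\mathbf w)=\sup_{y_1<y_2<y_3}\frac{AC(y_2)}{\max\{AC(y_1),AC(y_3)\}},$$
where the supremum is over attainable positive outputs.

Thus $H\le1$ exactly when average cost is U-shaped, in the sense of being quasiconvex. The next lemma links $H$ to the shape of $V$.

**Lemma 1.** *Let $K\ge1$. Suppose that a one-input production function $F$ is S-shaped or obeys the RUP law, and that*
$$V(c/K)\le F(c)\le V(c)\qquad\text{for all }c\ge0.\tag{2}$$
*Then $H(g,\mathbf w)\le K$.*

If $g=F_0\circ h$ is homothetic, with $h$ homogeneous of degree one, then $V(c)=F_0(\kappa c)$ for a constant $\kappa>0$. Either axiom for $g$ then gives (2) with $K=1$. We seek the smallest $K$ that works without homotheticity.

## 3 Theoretical properties of the cost curve

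### 3.1 The RUP law

For budgets $0<c_1<c_2<c_3$, write
$$\Delta=c_3-c_2,\qquad \ell=\log\Big(1+\frac{\Delta}{c_2}\Big),\qquad L=\log\Big(1+\frac{\Delta}{c_1}\Big),\qquad t=\frac{\ell}{L}\in(0,1).\tag{3}$$

**Theorem 1.**

(i) *If $g$ is input-convex and obeys the RUP law, then for all prices and all $0<c_1<c_2<c_3$,*
$$V(c_2)\ge V(c_1)^{t}\,V(c_3)^{1-t}.\tag{4}$$

(ii) *Conversely, let $d\ge2$ and $0<y_1<y_2<y_3$, with $y_2\ge y_1^ty_3^{1-t}$. Then there are prices and an input-convex $g$ obeying the RUP law for which $V(c_i)=y_i$, $i=1,2,3$.*

In the homothetic case, (4) holds with the smaller exponent $\log(c_3/c_2)/\log(c_3/c_1)$ in place of $t$. The largest effect that this change of exponent can have gives our main result.

**Theorem 2.** *Let $g$ be input-convex and obey the RUP law, and let $\mathbf w$ be any prices.*

(i) *There is a one-input production function $F$ that obeys the RUP law and satisfies (2) with $K=e^{1/e}$. In particular, $H(g,\mathbf w)\le e^{1/e}$.*

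(ii) *Suppose also that the elasticity of scale is at most $E>1$, in the sense that $g(\lambda\mathbf x)\le\lambda^Eg(\mathbf x)$ for all $\mathbf x$ and all $\lambda\ge1$. Then*
$$H(g,\mathbf w)\le K_E:=\Big(1-\frac{(E-1)^{E-1}}{E^E}\Big)^{-(E-1)}.$$

(iii) *For every $d\ge2$, none of these constants can be reduced, even for regular functions that obey the strict RUP law and are strictly S-shaped.*

| Largest elasticity $E$ | 1.1 | 1.5 | 2 | 3 | 5 | $\infty$ |
|---|---|---|---|---|---|---|
| Largest hump $K_E$ | 1.134 | 1.275 | 1.333 | 1.378 | 1.408 | 1.445 |

**Example 1.** Let
$$g(x_1,x_2)=\min\Big\{1,\frac{x_1+x_2}{1+x_1}\Big\}^2,\qquad\mathbf w=(1,4).$$
This function is input-convex and obeys the RUP law with $E=2$ (Appendix A). Average cost equals $4$, $16/3$ and $4$ at the outputs $1/4$, $9/16$ and $1$. Small firms use only the first input, say labor, and large firms use only the second, say capital. The hump is at the output where the firm switches.

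### 3.2 The S-shape axiom

The next theorem is the non-homothetic counterpart of Theorem 1 of Yagi et al. It does not need input convexity.

**Theorem 3.**

(i) *If $g$ is S-shaped, then for all prices there is an S-shaped $F$ that satisfies (2) with $K=2$.*

(ii) *If $g$ is S-shaped or obeys the RUP law, then $AC(y_2)\le AC(y_1)+AC(y_3)$ whenever $y_1<y_2<y_3$.*

(iii) *For every $d\ge2$, the hump ratio can be arbitrarily close to $2$ for regular, strictly S-shaped functions whose elasticity of scale decreases strictly along every ray.*

Part (iii) shows that two readings of the RUP law have different consequences for cost. An elasticity that falls in every input limits the hump to $e^{1/e}$. One that falls only along rays allows it to approach $2$.

### 3.3 The set of efficient scales

Under the strict RUP law, each ray has exactly one most productive scale size, at the point where $\varepsilon=1$. This uniqueness does not pass to the cost curve.

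**Theorem 4.** *Let $S\subset(0,\infty)$ be nonempty and compact. There is a regular, strictly S-shaped, two-input production function obeying the strict RUP law whose set of efficient scales at prices $(1,1)$ is exactly $S$.*

For example, the axioms allow a flat-bottomed cost curve. They also allow a very small and a very large firm to share the minimum average cost while every intermediate size is more expensive.

### 3.4 The role of input convexity

Convexifying isoquants does not change the cost function, so input convexity might seem irrelevant to Theorems 1 and 2. It is needed because convexification can destroy the RUP law.

**Theorem 5.** *Let $d\ge2$, and consider production functions that obey the RUP law but need not be input-convex.*

(i) *For given $0<c_1<c_2<c_3$, inequality (4) holds for all such functions and all prices if and only if $1/t$ is an integer.*

(ii) *Some such function has $H(g,\mathbf w)>e^{1/e}$.*

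## 4 Application to fitted cost curves

Suppose that firms face common prices. The results above bound the specification error of two common procedures.

The first is to fit a homothetic model. Let $F$ and $K$ be as in Theorem 2(i) or Theorem 3(i), and put $g^{\mathrm{hom}}(\mathbf x)=F(\sqrt K\,\mathbf w\cdot\mathbf x)$. This function is homothetic and input-convex, and it obeys the same scale axiom as $g$. By (2), its cost curve at prices $\mathbf w$ satisfies
$$K^{-1/2}\le C^{\mathrm{hom}}(y)/C(y)\le K^{1/2}\qquad\text{for every attainable }y.$$
So, at given prices, some homothetic model reproduces the whole cost curve within a factor $e^{1/(2e)}\approx1.202$ under the RUP law with convex isoquants, and within $\sqrt2$ under the S-shape axiom. Neither factor can be reduced, because a curve within a factor $k$ of a U-shaped curve has hump ratio at most $k^2$.

The second is to construct benchmarks by log-linear interpolation between observed firms, in the spirit of Banker and Maindiratta (1986). Let firm $j$ produce $y_j\le g(\mathbf x_j)$ at cost $c_j=\mathbf w\cdot\mathbf x_j$, and let the weights $\lambda_j\ge0$ sum to one. Under the assumptions of Theorem 2 we have $y_j\le F(Kc_j)$ with $K=e^{1/e}$. Hence $\prod_jy_j^{\lambda_j}\le F(K\prod_jc_j^{\lambda_j})\le V(K\prod_jc_j^{\lambda_j})$, and so
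$$C\Big(\prod_jy_j^{\lambda_j}\Big)\le e^{1/e}\prod_jc_j^{\lambda_j}.$$
The interpolated target may be infeasible, but a budget 44.5% larger always suffices.

## 5 Conclusion

Without homotheticity, the two scale axioms hold along the expansion path up to the sharp factors $e^{1/e}$ and $2$. They limit how far average cost can rise between two efficient scales, but they limit neither the number nor the position of those scales.

Our statements concern the true technology and do not address sampling error. Two questions remain open. Theorem 1 characterizes triples of points, and we do not know whether (4) characterizes entire cost curves. We also do not know the supremum of the hump ratio under the RUP law alone. By Theorems 3 and 5, it lies in $(e^{1/e},2]$.

# Appendix

Appendix A constructs the extremal production functions, and Appendix B proves the results. All examples have two inputs. For $d>2$, replace $x_2$ by $x_2+\dots+x_d$ and give these inputs equal prices.

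## A A family of extremal production functions

The family is implicitly additive in the sense of Hanoch (1975b). For $E>1$ and $0<\gamma\le1$, put
$$p_1(\tau)=\tau,\qquad p_2(\tau)=\tau+\frac{\tau}{\tau+\gamma},\qquad D(\mathbf x,\tau)=x_1p_1(\tau)+x_2p_2(\tau).$$
For $\mathbf x\ne\mathbf 0$, let $\tau(\mathbf x)>0$ be the unique solution of $D(\mathbf x,\tau)=1$. Define
$$g_{E,\gamma}(\mathbf x)=(1+\tau(\mathbf x))^{-E},\qquad g_{E,\gamma}(\mathbf 0)=0.$$
For $\tau>0$,
$$g_{E,\gamma}(\mathbf x)\ge(1+\tau)^{-E}\iff x_1p_1(\tau)+x_2p_2(\tau)\ge1.\tag{5}$$

**Lemma 2.** *The function $g=g_{E,\gamma}$ is regular, obeys the strict RUP law, is strictly S-shaped, and has $\varepsilon<E$.*

*Proof.* Input convexity follows from (5), and smoothness off the origin from the implicit function theorem. Primes denote derivatives in $\tau$. Since $\partial\tau/\partial x_k=-p_k/D'$,
$$\frac E\varepsilon=(1+\tau)D',\qquad\frac{\partial g}{\partial x_k}=\varepsilon\,g\,p_k>0.$$
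For both $k$ we have $(1+\tau)p_k'\ge1+\tau>p_k$ and $p_k''\le0$. Hence $E/\varepsilon>D=1$. Also $\partial g/\partial x_k\le E(1+\tau)^{1-E}\le E$, so $g$ is Lipschitz. Moreover,
$$\frac{\partial}{\partial x_k}\frac E\varepsilon=\big[(1+\tau)p_k'-p_k\big]-(1+\tau)\,p_k\frac{D''}{D'}>0.$$

Now fix $\mathbf z\ne\mathbf 0$ and write $D=D(\mathbf z,\tau)$. The ray $r\mathbf z$ is parametrized by $r=1/D$, which decreases in $\tau$. On it, $E/\varepsilon=(1+\tau)D'/D$. By the last display this decreases strictly in $\tau$, and its limits at $0$ and $\infty$ are $\infty$ and $1$. So $\varepsilon$ falls from $E$ to $0$ as $r$ increases, and the strict RUP law holds.

Finally, $dg/dr=E(1+\tau)^{-E-1}D^2/D'$, so
$$(1+\tau)\frac{d}{d\tau}\log\frac{dg}{dr}=-(E+1)+\frac{2E}{\varepsilon}+2\,\frac{1+\tau}{\tau+\gamma}\cdot\frac{z_2\gamma}{(z_1+z_2)(\tau+\gamma)^2+z_2\gamma}.$$
The last term is nonincreasing in $\tau$ and tends to $0$. The right side therefore decreases strictly from $\infty$ to $1-E<0$, which gives the strict S-shape. ∎

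For $E\ge2$ the function is also twice differentiable at the origin, as Yagi et al. require. Indeed, $g=u^E$, where $u=1/(1+\tau)$ solves
$$(1-u)(x_1+x_2)+\frac{x_2\,u(1-u)}{1-u+\gamma u}=u,$$
and the implicit function theorem applies at $(\mathbf x,u)=(\mathbf 0,0)$.

As $\gamma\downarrow0$, we have $p_2(\tau)\to1+\tau$ for $\tau>0$. Thus $g_{E,\gamma}$ converges pointwise to
$$g_{E,0}(\mathbf x)=\min\Big\{1,\frac{x_1+x_2}{1+x_1}\Big\}^E,$$
which is therefore input-convex and satisfies (1).

Given $0<c_1<c_2<c_3$, take the prices $(\Delta,c_3)$, and let $V_\gamma$ be the function $V$ for $g_{E,\gamma}$, $\gamma\ge0$. Upper level sets are half-planes intersected with $\mathbb R_+^2$, so the maximum on a budget line is attained at an endpoint. Hence $V_\gamma\to V_0$ pointwise, and $V_0(c)=\max\{c/(c+\Delta),\,c/c_3\}^E$ for $c\le c_3$. In particular,
$$V_0(c_1)=e^{-EL},\qquad V_0(c_2)=e^{-E\ell},\qquad V_0(c_3)=1.\tag{6}$$

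## B Technical proofs

### B.1 Proof of Lemma 1

We first show that, for $\kappa>0$,
$$\{c>0:F(c)\ge\kappa c\}\ \text{ is an interval.}\tag{7}$$
Under the RUP law this holds because $\log(F(c)/c)$ is concave in $\log c$. Suppose instead that $F$ is S-shaped with inflection point $m$. Since $F(0)=0$, the ratio $F(c)/c$ is nondecreasing up to $m$. Beyond $m$, the function $F(c)-\kappa c$ is concave. These two facts give (7).

Let $y_1<y_2<y_3$, $c_i=C(y_i)$ and $a=\max\{AC(y_1),AC(y_3)\}$. If $c_2<Kc_1$, then $c_2<Kay_1<Kay_2$. Otherwise $c_2\in[Kc_1,Kc_3]$. By (2), the inequality $F(c)\ge c/(Ka)$ holds at both ends of this interval, and by (7) it holds at $c_2$. Thus $y_2=V(c_2)\ge c_2/(Ka)$. In both cases $AC(y_2)\le Ka$. ∎

### B.2 Proof of Theorem 1

**Lemma 3.** *Let $\psi:\mathbb R\to\mathbb R$ be concave, nondecreasing and unbounded below. If $g$ satisfies (1), then so does $\exp\psi(\log g)$, taken to be $0$ where $g=0$. Input convexity is also preserved.*

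*Proof.* Let $\mathbf x\le\mathbf x'$ and $\lambda\ge1$. We may assume $g(\mathbf x)>0$. Put $f=\log g$ and $\kappa=f(\lambda\mathbf x')-f(\mathbf x')\ge0$. Then $f(\lambda\mathbf x)\ge f(\mathbf x)+\kappa$ and $f(\mathbf x)\le f(\mathbf x')$, so
$$\psi(f(\lambda\mathbf x))-\psi(f(\mathbf x))\ge\psi(f(\mathbf x)+\kappa)-\psi(f(\mathbf x))\ge\psi(f(\mathbf x')+\kappa)-\psi(f(\mathbf x')).$$
This is (1). Input convexity is preserved by every nondecreasing transformation. ∎

**Lemma 4.** *Let $\varphi[r,s]$ be continuous on $\{0\le r\le s\le L,\ s>0\}$, and suppose that*

(a) *$\varphi[s,s]=0$;*

(b) *$\varphi[r,s]+\varphi[r',s']\le\varphi[r,s']+\varphi[r',s]$ whenever $r\le r'\le s\le s'$;*

(c) *$r\mapsto\varphi[r,r+\sigma]$ is quasiconvex for each $\sigma>0$.*

*Then for every $t\in(0,1)$ there is an interval $J\subset[0,L]$ of length $tL$ with $\varphi(J)\le t\,\varphi[0,L]$.*

*Proof.* Cut a nondegenerate interval $I\subset[0,L]$ into $k\ge2$ equal cells. For $1\le j\le k-1$, let $A_j$ and $B_j$ be the values of $\varphi$ on the unions of the first $j$ and the last $j$ cells. Put $N_j=\max\{A_j,B_j\}$ and $N_0=0$. By (c), $\varphi\le N_j$ on every union of $j$ consecutive cells.

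The first $j$ cells and the last $k-1$ cells cover $I$ and overlap in $j-1$ cells. The same is true of the last $j$ cells and the first $k-1$ cells. So (a) and (b) give
$$A_j+B_{k-1}\le\varphi(I)+N_{j-1},\qquad B_j+A_{k-1}\le\varphi(I)+N_{j-1}.$$
With $\mu=\min\{A_{k-1},B_{k-1}\}$, it follows that $N_j\le N_{j-1}+\varphi(I)-\mu$. Summing over $j$,
$$\mu\le N_{k-1}\le(k-1)(\varphi(I)-\mu),\qquad\text{so}\qquad\mu\le\frac{k-1}{k}\,\varphi(I).$$
Thus $I$ has a subinterval of length $\frac{k-1}k|I|$ on which $\varphi\le\frac{k-1}k\varphi(I)$.

For rational $t=p/q$, start from $[0,L]$ and apply this step successively with $k=q,q-1,\dots,p+1$. The factors multiply to $p/q$. Irrational $t$ follows by compactness and continuity. ∎

*Proof of (i).* For $i=1,3$, let $\mathbf x^{(i)}$ attain $y_i=V(c_i)$. Define
$$G(a,b)=\min\Big\{y_3,\ g\Big(\frac a{c_1}\mathbf x^{(1)}+\frac b{c_3}\mathbf x^{(3)}\Big)\Big\},\qquad a,b\ge0.$$
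A nonnegative linear substitution preserves (1) and input convexity. By Lemma 3, $G$ therefore has both properties. Also $G(a,b)\le V(a+b)$, $G\ge y_1$ where $a\ge c_1$, and $G=y_3$ where $b\ge c_3$.

To each interval $[r,s]\subset[0,L]$ with $s>0$, assign the point
$$P[r,s]=(a,b)=\Big(\frac{\Delta}{e^s-1},\ c_3\,\frac{e^r-1}{e^s-1}\Big).\tag{8}$$
Since $s\le L$, we have $a\ge c_1$. Hence
$$\varphi[r,s]=\log y_3-\log G(P[r,s])$$
is finite and continuous. We check the hypotheses of Lemma 4.

(a) The point $P[s,s]$ has $b=c_3$, so $\varphi[s,s]=0$.

(b) Put $\mathbf x=P[r,s']$, $\mathbf x'=P[r',s']$ and $\lambda=(e^{s'}-1)/(e^s-1)\ge1$. Then $\mathbf x\le\mathbf x'$, $\lambda\mathbf x=P[r,s]$ and $\lambda\mathbf x'=P[r',s]$. So (b) is inequality (1) for $G$.

(c) From (8),
$$a+\frac{\Delta}{c_3}\,b=e^{-(s-r)}(a+\Delta).\tag{9}$$
Thus intervals of a given length correspond to points on one straight line, along which $a$ is strictly monotone in $r$. So (c) follows from input convexity.

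Finally, $P[0,L]=(c_1,0)$, so $\varphi[0,L]=\log(y_3/y_1)$. If $s-r=tL=\ell$, then $e^{-(s-r)}=c_2/c_3$, and (9) reduces to $a+b=c_2$. The interval $J$ from Lemma 4 therefore gives
$$V(c_2)\ge G(P(J))\ge y_3\,(y_1/y_3)^t.$$

*Proof of (ii).* Let $\psi$ be continuous and affine on each side of $-2\ell$, with
$$\psi(-2L)=\log y_1,\qquad\psi(-2\ell)=\log y_2,\qquad\psi(0)=\log y_3.$$
It is strictly increasing, and it is concave because $y_2\ge y_1^ty_3^{1-t}$. By Lemma 3 and (6), the function $\exp\psi(\log g_{2,0})$ with prices $(\Delta,c_3)$ has the required properties. ∎

### B.3 Proof of Theorem 2

For $v\in(0,1)$ and $n>0$, let
$$M_n(v)=\big(1-v+v\cdot v^{1/n}\big)^n.$$
This is the power mean of order $1/n$ of the numbers $1$ and $v$, with weights $1-v$ and $v$. It is therefore nonincreasing in $n$, and it is at least the geometric mean:
$$M_n(v)\ge v^v\ge e^{-1/e}.\tag{10}$$
Differentiation shows that $M_{E-1}$ is smallest at $v_E=(1-1/E)^{E-1}$, where it equals $1/K_E$.

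Given $0<c_1<c_2<c_3$, define $v=(c_1+\Delta)/c_3\in(0,1)$, and define $n>0$ by $(n+1)L=\log(c_3/c_1)$. Then $c_1/c_3=v^{1+1/n}$, and so
$$\frac{c_2}{c_3}=1-v+v^{1+1/n},\qquad c_1^tc_3^{1-t}=c_3\Big(\frac{c_2}{c_3}\Big)^{n+1}=c_2\,M_n(v).\tag{11}$$

*Proof of (i).* Let $K=e^{1/e}$. We claim that, for $0<c_1<c_3$ and $\theta\in[0,1]$,
$$V(c_1)^\theta V(c_3)^{1-\theta}\le V\big(Kc_1^\theta c_3^{1-\theta}\big).\tag{12}$$
Put $c_2=Kc_1^\theta c_3^{1-\theta}>c_1$. If $c_2\ge c_3$, the claim follows from monotonicity. Otherwise (10) and (11) give $c_1^tc_3^{1-t}\ge c_2/K=c_1^\theta c_3^{1-\theta}$. Hence $t\le\theta$, and (12) follows from (4).

Let $f(u)=\log V(e^u)$. On the real line, the least concave majorant $\hat f$ at a point is the supremum of the chords of $f$ over that point. So (12) gives $f(u)\le\hat f(u)\le f(u+1/e)$. Thus $\hat f$ is finite and concave, and it is nondecreasing because $f$ is. The function $F(c)=\exp\hat f(\log c-1/e)$, with $F(0)=0$, obeys the RUP law and satisfies (2). Lemma 1 gives the bound on $H$.

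*Proof of (ii).* Let $a=\max\{AC(y_1),AC(y_3)\}$. Since $K_E>1$, we may suppose $AC(y_2)>a$. Put $c_1=ay_1$, $c_2=C(y_2)$ and $c_3=ay_3$. Then $V(c_1)\ge y_1$ and $V(c_3)\ge y_3>y_2=V(c_2)$, and $c_1<c_2<c_3$.

By (4) and (11), $y_2\ge y_3(c_2/c_3)^{n+1}$. By the elasticity bound, $y_2\ge y_3(c_2/c_3)^E$. Therefore
$$\frac{a}{AC(y_2)}=\frac{c_3y_2}{c_2y_3}\ge\max\Big\{\Big(\frac{c_2}{c_3}\Big)^{n},\Big(\frac{c_2}{c_3}\Big)^{E-1}\Big\}.$$
If $n\le E-1$, the first term is $M_n(v)\ge M_{E-1}(v)$. If $n>E-1$, then $v^{1/n}\ge v^{1/(E-1)}$, so the second term is at least $M_{E-1}(v)$ by (11). In both cases $AC(y_2)\le K_Ea$.

*Proof of (iii).* Take $c_1=v_E^{E/(E-1)}$, $c_2=1-v_E+c_1$ and $c_3=1$. By (6), $V_0(c_1)=c_1$, $V_0(c_2)=c_2^E$ and $V_0(c_3)=c_3$. For $\gamma>0$, $V_\gamma$ is strictly increasing, so $c_i/V_\gamma(c_i)$ is the average cost at output $V_\gamma(c_i)$. As $\gamma\downarrow0$, these three average costs tend to $1$, $c_2^{1-E}=K_E$ and $1$. With Lemma 2, this shows that (ii) is sharp. Since $K_E\to e^{1/e}$ as $E\to\infty$, the bound on $H$ in (i) is sharp. By Lemma 1, so is the constant in (2). ∎

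### B.4 Proof of Theorem 3

*Proof of (i).* We use two facts.

First, for any $c',c''>0$ there is an S-shaped $f\le V$ with $f(c')\ge V(c'/2)$ and $f(c'')\ge V(c''/2)$. To see this, let $\mathbf x'$ and $\mathbf x''$ be optimal for the budgets $c'/2$ and $c''/2$. The bundle $\mathbf z=\mathbf x'/c'+\mathbf x''/c''$ costs at most one, so $f(c)=g(c\mathbf z)$ has these properties.

Second, on three consecutive intervals, the middle chord slope of an S-shaped function is at least the smaller of the two outer chord slopes. If the inflection point is not interior to the middle interval, the function is convex on the first two intervals or concave on the last two. Otherwise, split the middle interval at the inflection point and compare each part with its outer neighbor.

Fix $N\ge1$ and the grid $u_i=i2^{-N}$, $0\le i\le m=N2^N$. Minimize $\sum_i(v_i-v_{i-1})^2$ subject to
$$V(u_i/2)\le v_i\le V(u_i)\quad(0\le i<m),\qquad v_m=V(u_m/2).$$
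Let $F_N$ interpolate the minimizer linearly. Call an interior node a *convex kink* if the slope strictly increases there, and a *concave kink* if it strictly decreases. Raising $v_i$ at a convex kink lowers the objective, so $v_i=V(u_i)$ there. Likewise $v_i=V(u_i/2)$ at a concave kink.

Suppose that some concave kink precedes a convex kink. Choose adjacent kinks $j<k$, with $j$ concave and $k$ convex. Let $i$ be the last convex kink before $j$, or $0$ if there is none. Let $l$ be the first concave kink after $k$, or $m$ if there is none. The chord slope of $F_N$ on $[u_j,u_k]$ is strictly smaller than those on $[u_i,u_j]$ and $[u_k,u_l]$.

By the first fact, some S-shaped $f$ satisfies $f\ge F_N$ at $u_j$ and $u_l$, and $f\le F_N$ at $u_i$ and $u_k$. Its middle chord slope is then also strictly the smallest, which contradicts the second fact. So all convex kinks precede all concave kinks.

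Let $\alpha$ be the position of the last convex kink, or $0$ if there is none. Let $\beta$ be the position of the first concave kink, or $u_m$ if there is none. Then $F_N$ is convex on $[0,\beta]$ and concave on $[\alpha,u_m]$. Its first slope is positive, so it increases strictly on $[0,\beta]$. On $[\beta,u_m]$ it agrees with $V(\cdot/2)$ at all kinks and at both endpoints, so it is nondecreasing there as well. Moreover, $V(\alpha)=F_N(\alpha)<F_N(\beta)=V(\beta/2)$, which gives $\alpha<\beta/2$.

To pass to the limit, let $0<c\le u_m/2$. There are three cases:

- If $c\le\beta/2$, then $F_N$ is convex on $[c,2c]$.
- If $\beta/2<c\le\beta$, then $F_N$ is affine on $[\beta/2,\beta]$.
- If $c>\beta$, then $F_N$ is concave on $[c/2,c]$.

In each case, wherever the derivative exists,
$$0\le F_N'(c)\le 2F_N(2c)/c\le2V(2c+1)/c.$$
By the Arzelà–Ascoli theorem, there is a subsequence along which $F_N$ converges locally uniformly on $(0,\infty)$ and $\beta$ converges in $[0,\infty]$. The limit $F$ satisfies (2) at positive dyadic rationals, and hence on $(0,\infty)$. With $F(0)=0$, it is continuous and S-shaped.

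*Proof of (ii).* Let $\mathbf x^{(i)}$ be a cheapest bundle producing $y_i$, and put $\mathbf z=\mathbf x^{(1)}/y_1+\mathbf x^{(3)}/y_3$. Then $g(r\mathbf z)\ge r$ at $r=y_1$ and at $r=y_3$. The argument for (7) gives the same inequality at $r=y_2$; under the RUP law, apply it on $[y_1,y_3]$, where $g(r\mathbf z)>0$. Hence $AC(y_2)\le\mathbf w\cdot\mathbf z=AC(y_1)+AC(y_3)$.

*Proof of (iii).* Fix $\delta\in(0,1/2)$. Let $u:\mathbb R\to(0,1)$ be smooth, constant on $(-\infty,0]$ and on $[1,\infty)$, with $u(s)=s$ on $[\delta/2,1-\delta/2]$. For $\theta\in[0,1]$, put
$$m_\theta(s)=-\log\big(\theta u(s)+(1-\theta)(1-u(s))\big).$$
The functions $m_\theta''$ are uniformly bounded, vanish outside $[0,1]$, and are nonnegative on $[\delta/2,1-\delta/2]$. So there is a smooth convex $W_1$ that vanishes on $[\delta,1-\delta]$, has compactly supported second derivative, and satisfies $W_1''+m_\theta''\ge0$ for every $\theta$.

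Put $W(s)=W_1(s)+\delta\log\cosh s$ and $k_\theta=W+m_\theta\ge0$. We have $k_\theta''\ge\delta\operatorname{sech}^2s$, with equality outside a fixed compact set. Hence, for a constant $B$ independent of $\theta$,
$$|k_\theta'|\le B,\qquad0<k_\theta''\le B,\qquad|k_\theta'''|\le Bk_\theta'',\qquad k_\theta'(-\infty)<0<k_\theta'(\infty).$$
For $R>B$, define $g$ on the ray $r(\theta,1-\theta)$ by
$$g=e^{Rs},\qquad\text{where }\log r=Rs+k_\theta(s).$$
This function is smooth off the origin, and
$$g(\mathbf x)\ge e^{Rs}\iff u(s)x_1+(1-u(s))x_2\ge e^{Rs+W(s)}.$$
Its gradient is a positive multiple of $(u,1-u)$, whose entries are bounded away from zero. Its radial derivative $dg/dr=e^{-k_\theta}R/(R+k_\theta')$ is bounded. So $g$ is regular. Its elasticity of scale $R/(R+k_\theta')$ decreases strictly along each ray.

The derivative of $-\log(dg/dr)$ in $s$ is $\chi=k_\theta'+k_\theta''/(R+k_\theta')$. For large $R$,
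$$\chi'\ge k_\theta''\Big(1-\frac B{R-B}-\frac B{(R-B)^2}\Big)>0,$$
and $\chi(\pm\infty)=k_\theta'(\pm\infty)$. Thus $\chi$ changes sign exactly once, from negative to positive, and $g$ is strictly S-shaped.

At prices $(1,1)$,
$$AC(e^{Rs})=\frac{e^{W(s)}}{\max\{u(s),1-u(s)\}}.$$
This is at least $2$ at $s=1/2$, and at most $e^\delta/(1-\delta)$ at $s=\delta$ and $s=1-\delta$. Let $\delta\downarrow0$. ∎

### B.5 Proof of Theorem 4

After rescaling output, assume $S\subset(0,1)$. Choose $E>1$ so close to one that $(1-1/E)^E<\min S$. Put $\Psi(\tau)=(1+\tau)^E$ and $T=\{\tau>0:1/\Psi(\tau)\in S\}$. Then $T$ lies in a nondegenerate compact interval $J\subset(0,1/(E-1))$.

With $p_1,p_2$ as in Appendix A, define $A(s)$ and $B(s)$ for $s\in J$ by
$$Ap_1(s)+Bp_2(s)=\Psi(s),\qquad Ap_1'(s)+Bp_2'(s)=\Psi'(s).\tag{13}$$
At $\gamma=0$ the system is nonsingular, and its solution is
$$A=(E-1)\Psi(s),\qquad B=(1+s)^{E-1}\big(1-(E-1)s\big).$$
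So we may fix $\gamma>0$ small enough that the solution is smooth and $A$, $B$ and $A'$ are positive on $J$. Since the $p_k$ are concave and $\Psi$ is strictly convex, the tangency (13) implies
$$A(s)p_1(\tau)+B(s)p_2(\tau)\le\Psi(\tau)\quad\text{for all }\tau>0,\text{ with equality only at }\tau=s.\tag{14}$$
Differentiating the first equation in (13) and using the second gives
$$\frac{dB}{dA}=-\frac{p_1(s)}{p_2(s)}=-\frac{s+\gamma}{1+s+\gamma}.$$
Hence $d^2B/dA^2<0$.

Parametrize $J$ by $s(\theta)$, $\theta\in[0,1]$, in such a way that $A(s(\theta))$ is affine. Let $\zeta\ge0$ be a smooth function whose zero set is the closed set $\{\theta:s(\theta)\in T\}$. For small $\eta>0$, the functions
$$h_1(\theta,1-\theta)=A(s(\theta)),\qquad h_2(\theta,1-\theta)=B(s(\theta))-\eta\,\zeta(\theta)$$
are positive and concave in $\theta$. Extend them to $\mathbb R_+^2$ by homogeneity of degree one. The extensions are concave and Lipschitz, and are smooth off the origin. They are superadditive, so $\partial h_k/\partial x_j\ge h_k(\mathbf e_j)>0$.

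Let $g=g_{E,\gamma}(h_1,h_2)$. The map $(h_1,h_2)$ sends each ray linearly onto a ray. The elasticity of scale of $g$ at $\mathbf x$ therefore equals that of $g_{E,\gamma}$ at $(h_1(\mathbf x),h_2(\mathbf x))$. By Lemma 2 and (5), $g$ is regular, obeys the strict RUP law, and is strictly S-shaped.

At prices $(1,1)$ and output $y=1/\Psi(\tau)$, (5) and (14) give
$$\frac1{C(y)}=\max_{\theta\in[0,1]}\Big\{A(s(\theta))p_1(\tau)+\big[B(s(\theta))-\eta\zeta(\theta)\big]p_2(\tau)\Big\}\le\Psi(\tau)=\frac1y.$$
Equality holds exactly when some $\theta$ has $s(\theta)=\tau$ and $\zeta(\theta)=0$, that is, when $\tau\in T$. So $AC\ge1$, with equality exactly on $S$. ∎

### B.6 Proof of Theorem 5

*Proof of (i).* Properties (a) and (b) in the proof of Theorem 1 did not use input convexity. They give $\varphi[r,s]+\varphi[s,s']\le\varphi[r,s']$. If $1/t$ is an integer, cut $[0,L]$ into $1/t$ intervals of length $\ell$. One of them has $\varphi\le t\,\varphi[0,L]$, and (4) follows as before.

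For the converse, put $\eta=\big(\pi+2\pi^2(e^L-1)/\ell\big)^{-1}$ and
$$Q(s)=s-\eta\,\ell\sin^2(\pi s/\ell),\qquad0\le s\le L.$$
Extend $Q$ continuously with slope $2$ beyond $L$. On $[0,L]$ we have $Q'(s)=1-\eta\pi\sin(2\pi s/\ell)\in(0,2)$.

The function $\omega(s)=Q'(s)(1-e^{-s})$ is nonnegative and nondecreasing. Indeed, on $[0,L]$,
$$e^s\omega'(s)=Q'(s)+Q''(s)(e^s-1)\ge1-\eta\pi-2\pi^2\eta\,(e^L-1)/\ell=0.$$
At $L$ it jumps upward, and beyond $L$ it increases.

Let $E>0$. For $a>0$ and $0\le b\le c_3$, invert (8) by
$$s=\log\Big(1+\frac\Delta a\Big),\qquad r=\log\Big(1+\frac{\Delta b}{c_3a}\Big),$$
and define
$$g(a,b)=\exp\{-E\,(Q(s)-Q(r))\}.$$
Set $g=1$ for $b\ge c_3$, and $g(0,b)=(b/c_3)^{2E}$ for $b\le c_3$. Then $g$ is continuous. For $a>0$ and $0<b<c_3$, away from the lines $s=L$ and $r=L$,
$$a\,\frac{\partial\log g}{\partial a}=E(\omega(s)-\omega(r))\ge0,\qquad b\,\frac{\partial\log g}{\partial b}=E\,\omega(r)\ge0.$$
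So $g$ satisfies Assumption 1. Its elasticity along rays is $E\,\omega(s)\mathbf 1\{b<c_3\}$, which is nonincreasing in both inputs. Integration along rays gives (1) for $a>0$, and continuity extends it to $a=0$.

Take the prices $(1,1)$. On the line $a+b=c_2$ we have $s-r=\ell$, by (9). Since $Q'$ everywhere dominates an $\ell$-periodic function of mean one, $Q(s)-Q(r)\ge\ell$ on this line. Thus
$$V(c_2)\le e^{-E\ell},\qquad V(c_1)\ge g(c_1,0)=e^{-EQ(L)},\qquad V(c_3)=1.\tag{15}$$
If $1/t$ is not an integer, then $tQ(L)=\ell\,(1-t\eta\sin^2(\pi/t))<\ell$, and (4) fails.

*Proof of (ii).* In this construction take $c_1=1$, $c_2=e-\Delta$, $c_3=e$ and $E=1/Q(L)$. As $\Delta\downarrow0$, we have $1/t\to e$ and $\eta\to\eta_0=1/(\pi+2\pi^2e)$. Hence
$$E\ell\ \longrightarrow\ \rho:=\frac1{e-\eta_0\sin^2(\pi e)}\in(1/e,1).$$
By (15), $AC(1/e)\le e$ and $AC(1)\le e$, while $C(y)>c_2$ for every attainable $y>e^{-E\ell}$. So, for small $\Delta$,
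$$H\ge\frac{c_2\,e^{E\ell}}{e}.$$
The right side tends to $e^\rho>e^{1/e}$. ∎

## References

Banker, R. D. and A. Maindiratta (1986). Piecewise loglinear estimation of efficient production surfaces. *Management Science* 32, 126–135.

Baron, K., J. Matkowski and K. Nikodem (1994). A sandwich with convexity. *Mathematica Pannonica* 5, 139–144.

Cesaroni, G., K. Kerstens and I. Van de Woestyne (2019). Ray average cost in convex technologies: Some generalisations. LEM Discussion Paper 2019-13.

Davies, P. L. and A. Kovac (2001). Local extremes, runs, strings and multiresolution. *Annals of Statistics* 29, 1–65.

Feng, O. Y., Y. Chen, Q. Han, R. J. Carroll and R. J. Samworth (2022). Nonparametric, tuning-free estimation of S-shaped functions. *Journal of the Royal Statistical Society, Series B* 84. arXiv:2107.07257.

Førsund, F. R. (1975). The homothetic production function. *Swedish Journal of Economics* 77, 234–244.

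Førsund, F. R. and L. Hjalmarsson (2004). Are all scales optimal in DEA? Theory and empirical evidence. *Journal of Productivity Analysis* 21, 25–48.

Frisch, R. (1965). *Theory of Production*. Dordrecht: Reidel.

Hanoch, G. (1975a). The elasticity of scale and the shape of average costs. *American Economic Review* 65, 492–497.

Hanoch, G. (1975b). Production and demand models with direct or indirect implicit additivity. *Econometrica* 43, 395–419.

Hyers, D. H. and S. M. Ulam (1952). Approximately convex functions. *Proceedings of the American Mathematical Society* 3, 821–828.

Lévy, P. (1934). Sur une généralisation du théorème de Rolle. *Comptes Rendus de l'Académie des Sciences, Paris* 198, 424–425.

Mukherjee, S., R. K. Patra, A. L. Johnson and H. Morita (2024). Least squares estimation of a quasiconvex regression function. *Journal of the Royal Statistical Society, Series B* 86. arXiv:2003.04433.

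Olesen, O. B. and J. Ruggiero (2014). Maintaining the Regular Ultra Passum Law in data envelopment analysis. *European Journal of Operational Research* 235, 798–809.

Yagi, D., Y. Chen, A. L. Johnson and H. Morita (2019). An axiomatic nonparametric production function estimator: Modeling production in Japan's cardboard industry. arXiv:1906.08359.
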